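\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lr}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\hub}{hub}

\title{Projection complexity of adaptive algorithms\\ for weakly convex constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Euclidean projections are needed to find an $\epsilon$-stationary point of a constrained stochastic problem that is weakly convex in a metric with condition number $\kappa$, such as the metric of AMSGrad. The answer is $\Theta(\sqrt\kappa\,\epsilon^{-4})$ for methods that evaluate subgradients only at feasible points, and $\Theta(\sqrt\kappa\,\epsilon^{-3})$ for general methods. Methods of the first kind therefore cannot avoid the cost of a weighted projection at every step. Methods of the second kind can: we give a single-loop variant of Adam, with mini-batch size $1$ and at most one Euclidean projection per step, whose rate involves $\kappa$ only in a lower order term. With linear optimization in place of projection, the two complexities become $\Theta(\epsilon^{-8})$ and $\Theta(\epsilon^{-6})$. The lower bounds hold for randomized methods with exact subgradients.
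\end{abstract}

\section{Introduction}
AdaGrad~\cite{duchi}, Adam~\cite{kingma} and AMSGrad~\cite{reddi} multiply each step by the inverse of a matrix $H$ that they build from past gradients. When there are constraints, their theory asks for a projection in the norm defined by $H$. With this weighted projection, Alacaoglu, Malitsky and Cevher~\cite{amc} proved that AMSGrad finds an $\epsilon$-stationary point of
\begin{equation}\label{eq:prob}
\min_{x\in\cX}\ f(x)=\E_\xi[f(x;\xi)]
\end{equation}
in $\tilde O(\epsilon^{-4})$ iterations, for weakly convex $f$ and closed convex $\cX\subset\R^d$.

The weighted projection is often not the operation that one has. For the semidefinite cone, or a ball of the spectral or nuclear norm, the Euclidean projection is one matrix decomposition, and entrywise weights destroy this formula. Substituting the Euclidean projection breaks the algorithm~\cite{chen}. For example, let $\cX=\{(t,t):|t|\le1\}$, $f(x)=\lr{(2,-1),x}$ and $H=\diag(2,1)$. The step is orthogonal to $\cX$, so the iterate never moves. An inner loop repairs this, but takes about $\sqrt\kappa$ Euclidean projections per step, where $\kappa$ is the condition number of $H$. We ask whether this cost is necessary.

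\textbf{Contributions.} We characterize, up to absolute constants, the number of times that a method has to access $\cX$ in order to solve~\eqref{eq:prob}.
\begin{itemize}
\item If subgradients are evaluated only in $\cX$, then $\Theta(\sqrt\kappa\,\epsilon^{-4})$ projections are needed. An inner loop at every step is optimal.
\item Without this restriction the complexity is $\Theta(\sqrt\kappa\,\epsilon^{-3})$. The lower bound holds even when $f$ is known in advance.
\item A single-loop method attains the second bound. It accepts any slowly varying preconditioner and stores one multiplier vector.
\item For projection-free methods the two complexities are $\Theta(\epsilon^{-8})$ and $\Theta(\epsilon^{-6})$. In contrast to the convex case, they cannot match the iteration count of the projected subgradient method.
\end{itemize}
Table~\ref{tab:results} places these bounds next to the earlier ones.

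\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & subgradients taken in & access to $\cX$ & number of calls\\
\midrule
\cite{dd} ($H=I$) & $\cX$ & Euclidean projection & $O(\epsilon^{-4})$\\
\cite{amc} & $\cX$ & weighted projection & $\tilde O(\epsilon^{-4})$\\
Theorem~\ref{th:complexity}(ii) & $\cX$ & Euclidean projection & $\Theta(\sqrt\kappa\,\epsilon^{-4})$\\
Theorem~\ref{th:complexity}(i) & $\R^d$ & Euclidean projection & $\Theta(\sqrt\kappa\,\epsilon^{-3})$\\
Corollary~\ref{cor:linear} & $\cX$ & linear optimization & $\Theta(\epsilon^{-8})$\\
Corollary~\ref{cor:linear} & $\R^d$ & linear optimization & $\Theta(\epsilon^{-6})$\\
\bottomrule
\end{tabular}
\caption{Only the dependence on $\epsilon$ and $\kappa$ is shown. Each upper bound of this paper uses $O(\epsilon^{-4})$ stochastic subgradients, with no factor of $\kappa$.}
\label{tab:results}
\end{table}

\subsection{Related work}
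Davis and Drusvyatskiy~\cite{dd} analyzed the projected stochastic subgradient method through the Moreau envelope, and~\cite{amc} carried this analysis over to a variable metric. Li and Pan~\cite{lipan} showed that the order $\epsilon^{-4}$ of the number of subgradients cannot be improved, even without noise. That result concerns calls to $f$ and not calls to $\cX$. Constraints with general Lipschitz objectives are treated in~\cite{buzaglo}. Deng et al.~\cite{deng} reach near-stationarity with one final projection. By our lower bound, such a guarantee requires further information on the constraints or a narrower class of problems.

Much more is known for convex $f$. Thekumparampil et al.~\cite{mopes} reach objective error $\epsilon$ with $O(\epsilon^{-2})$ subgradients, taken also outside $\cX$, and either $O(\epsilon^{-1})$ projections or $O(\epsilon^{-2})$ linear optimizations. The last bound matches the lower bound of Lan~\cite{lan}. AdaGrad steps were combined with a splitting method in~\cite{zhao}. For a fixed metric, placing the methods of~\cite{mopes} inside a proximal point loop already suggests the exponents $3$ and $6$. What we add are the lower bounds, the separation between the two kinds of methods, and a single loop in which the metric may change.

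We use several known ideas. The randomly skipped multiplier update and its one-step estimate follow ProxSkip and RandProx~\cite{proxskip,randprox}. A slowly moving proximal center appears in~\cite{zhangluo}, gradients at an extrapolated point in~\cite{cutkosky}, and a multiplier driven by linear optimization in~\cite{asgari}. Our feasible methods use inexact projections in the manner of~\cite{solodov,lanzhou}. The lower bounds use random rotations and decreasing offsets~\cite{nemirovski,woodworth}, a chain shared by two parts of a problem~\cite{arjevani}, and a wide front that a nonconvex term pushes along the chain~\cite{carmon}. The exponents $3$ and $6$ also occur for zero-respecting methods on nonconvex-concave minimax problems~\cite{wu}. There the objective is hidden and the exponent $6$ is caused by noise, whereas our instances for these exponents have a known objective and no noise.

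\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=\lr{x,Hx}$. The projection $P_\cX$, the distance $\dist(\cdot,\cX)$ and the balls $B(x,\tau)$ are Euclidean. The normal cone is $N_\cX$. In formal statements, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

A function $f$ is $\rho$-weakly convex with respect to $H$ if $f+\frac\rho2\|\cdot\|_H^2$ is convex. For $g\in\partial f(y)$ and $g'\in\partial f(y')$ this gives
\begin{equation}\label{eq:weak}
f(y')\ge f(y)+\lr{g,y'-y}-\tfrac\rho2\|y'-y\|_H^2,\qquad \lr{g-g',y-y'}\ge-\rho\|y-y'\|_H^2 .
\end{equation}

\begin{assumption}\label{as:main}
The matrix $H$ is symmetric with $I\preceq H\preceq\kappa I$, and:
\begin{itemize}
\item $f\colon\R^d\to\R$ is $\rho$-weakly convex with respect to $H$.
\item $\cX$ is closed and convex, with diameter at most $D\in(0,\infty]$ in $\|\cdot\|_H$.
\item At any $x\in\R^d$ we can sample $g(x,\xi)$ with $\E g(x,\xi)\in\partial f(x)$ and $\E\|g(x,\xi)\|_{H^{-1}}^2\le G^2$.
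\item A point $x_1\in\cX$ is given, with $f(x_1)-\inf_\cX f\le\Delta$.
\end{itemize}
\end{assumption}

\begin{remark}
The third item implies that $f$ is $G$-Lipschitz in $\|\cdot\|_H$, and hence $\sqrt\kappa G$-Lipschitz in $\|\cdot\|$. A good metric can thus reduce $G^2$ by a factor of up to $\kappa$. The first item holds whenever $f$ is $\rho$-weakly convex in the Euclidean sense.
\end{remark}

\section{Algorithm and preliminaries}
Algorithm~\ref{alg:main} takes a preconditioned momentum step and does not project it. The constraint acts through a multiplier $\lambda_t$, which is added to the subgradient and refreshed with probability $q$. For $q=1$ the momentum is simply $m_t=\beta_1m_{t-1}+(1-\beta_1)(g_t+\lambda_t)$.

\begin{algorithm}[h]
\caption{Adaptive method with Euclidean projections}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1\in\cX$, $q\in(0,1]$, $\gamma=1-\beta_1\in(0,q/2]$, $\sigma\in(0,q\rho/\gamma]$.
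\STATE Set $\mu=\gamma/(\sigma(q-\gamma))$ and $m_0=\lambda_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Choose $H_t$ using past observations, and let $R_t=(2\rho H_t)^{-1}$
\STATE $g_t=g(x_t-R_tm_{t-1},\xi_t)$
\STATE $\tilde m_t=(1-\gamma)m_{t-1}+\gamma(g_t+\lambda_{t-1})$
\STATE $z_t=x_t-R_t\tilde m_t+\lambda_{t-1}/\sigma$
\STATE With probability $q$, set $u_t=P_\cX(z_t)$ and $\lambda_t=(z_t-u_t)/(\frac1\sigma+\frac\mu2)$; otherwise $\lambda_t=\lambda_{t-1}$
\STATE $m_t=\tilde m_t+\frac\gamma q(\lambda_t-\lambda_{t-1})$
\STATE $x_{t+1}=x_t-\frac\gamma8R_tm_t$
\ENDFOR
\STATE \textbf{Output:} $x_{t^*}$, with $t^*$ uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\textbf{Near stationarity.} The Moreau envelope in the metric $H$ is
\[
\varphi_H(x)=\min_{y\in\cX}\{f(y)+\rho\|y-x\|_H^2\}.
\]
Let $\hat x$ be the minimizer. As in~\cite{amc}, we measure
\[
\cS_H(x)=\|\nabla\varphi_H(x)\|_{H^{-1}}=2\rho\|x-\hat x\|_H,
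\]
and call $x$ \emph{$\epsilon$-stationary} if $\cS_H(x)\le\epsilon$. In that case $\|x-\hat x\|_H\le\epsilon/(2\rho)$, and $\partial f(\hat x)+N_\cX(\hat x)$ contains a vector of $H^{-1}$-norm at most $\epsilon$.

\textbf{Oracle model.} A method knows $H$, $x_1$ and the constants of Assumption~\ref{as:main}. It learns about $\cX$ through \emph{set calls}. A set call at $z$ returns, at the choice of the method, either $P_\cX(z)$ or some maximizer of $\lr{z,\cdot}$ over $\cX$. The second choice requires $z\ne0$ and bounded $\cX$. Randomness, computation and subgradient calls are not counted.

A method is \emph{feasible} if it asks for subgradients only in the convex hull of $x_1$ and the points returned so far. Any method that is guaranteed to stay in $\cX$ has this property, because the hull is itself consistent with all answers.

Let $\mathcal N$ be the least number of set calls with which some method outputs an $\epsilon$-stationary point with probability at least $1/2$, on every instance of Assumption~\ref{as:main} in every dimension. Define $\mathcal N_{\rm feas}$ in the same way for feasible methods.

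\section{Complexity analysis}
\subsection{Preliminary results}
The first two lemmas concern Algorithm~\ref{alg:main} and are proved in Appendix~\ref{app:rate}. The algorithm descends on a penalized envelope,
\[
\Phi_H(x)=\min_{y\in\R^d}\big\{f(y)+\tfrac1\mu\dist^2(y,\cX)+\rho\|y-x\|_H^2\big\}.
\]
Let $y^*$ be the minimizer and $R=(2\rho H)^{-1}$. The \emph{target} of $(x,H)$ is the pair
\[
m^*=R^{-1}(x-y^*),\qquad \lambda^*=\tfrac2\mu\big(y^*-P_\cX(y^*)\big).
\]
The optimality condition reads $m^*-\lambda^*\in\partial f(y^*)$. For such pairs we use the norm $[m,\lambda]_R^2=\|m\|_R^2+\mu\|\lambda\|^2$.

\begin{lemma}\label{lem:envelope}
Let Assumption~\ref{as:main} hold, and let $\nu=\rho\mu\kappa$.
\begin{itemize}
\item[(a)] The targets of $(x,H)$ and $(x',H)$ differ by at most $\|x-x'\|_{R^{-1}}$ in the norm $[\cdot,\cdot]_R$.
\item[(b)] If $x\in\cX$, then $\Phi_H(x)+\frac14[m^*,\lambda^*]_R^2\le f(x)$.
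\item[(c)] If $\nu\le1/2$, then $\cS_H(x)^2\le16\rho\|m^*\|_R^2+4\nu G^2$.
\end{itemize}
\end{lemma}

The condition number enters through part (c), as a bias. It does not slow down the approach to the target, as the next lemma shows. Let $(m_t^*,\lambda_t^*)$ be the target of $(x_t,H_t)$, and put
\[
V_t=[m_{t-1}-m_t^*,\lambda_{t-1}-\lambda_t^*]_{R_t}^2,\qquad V_t^+=[m_t-m_t^*,\lambda_t-\lambda_t^*]_{R_t}^2 .
\]
We write $\E_t$ for the expectation given everything that precedes $\xi_t$.

\begin{lemma}\label{lem:tracking}
If $H_t$ satisfies Assumption~\ref{as:main} with $G=G_t$, then $\E_tV_t^+\le(1-\gamma)V_t+2\gamma^2G_t^2/\rho$.
\end{lemma}

We turn to the hard instances, for which we assume
\begin{equation}\label{eq:regime}
2^{26}\epsilon^2\le\rho\Delta\le\min\{G^2,\rho^2D^2\}.
\end{equation}
Given an integer $\ell\ge1$, let
\begin{gather*}
r=\frac{64\epsilon}\rho,\quad K=\Big\lfloor\frac{\Delta}{64\rho r^2}\Big\rfloor,\quad k=\Big\lfloor\min\Big\{\sqrt\kappa,\frac{\ell D^2}{64r^2}\Big\}\Big\rfloor,\quad N=k\ell,\quad M=KN,\\
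a=\frac r{\sqrt N},\quad \tau=\frac{\epsilon r}{kGM},\quad \zeta=\frac\tau{16aM^2},\quad n=M+\Big\lceil\frac{30M^2}{\zeta^2}\Big\rceil .
\end{gather*}
A point has three components, $x=(s,p,w)\in(\R^n)^3$, and the metric is
\[
\|x\|_H^2=\|s\|^2+k\|p\|^2+k^2\|w\|^2 .
\]
Let $e_1,\dots,e_M\in\R^n$ be orthonormal, and let $\mathcal B=\{1,k+1,2k+1,\dots\}$. Define
\begin{equation}\label{eq:set}
c_j=a\Big(2\sum_{i<j}e_i+e_j,\ \sum_{i\le j,\ i\in\mathcal B}e_i,\ e_j\Big),\qquad
\cX_t=\conv\bigcup_{j\le t}B\big(c_j,\tau(1-j/M)\big),\qquad \cX=\cX_M .
\end{equation}
Thus $\cX$ is a slightly thickened simplex. For a point $z$, let $z^{\perp}$ be obtained by removing from each component its part in the span of $e_1,\dots,e_{t-1}$. We call $z$ \emph{$t$-generic} if the inner product of each component with each $e_j$, $j\ge t$, is at most $\zeta\|z^\perp\|$ in absolute value. A set call at such a point reveals at most one new vector.

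\begin{lemma}\label{lem:hiding}
If $z$ is $t$-generic, then $P_\cX(z)=P_{\cX_t}(z)$. If also $z\neq0$, then $\lr{z,\cdot}$ has the same maximizers over $\cX$ and over $\cX_t$.
\end{lemma}

For a probability vector $\pi$ on $\{1,\dots,M\}$, write $c_\pi=\sum_j\pi_jc_j$. Call $\pi$ \emph{concentrated} if some $2N$ consecutive indices carry mass at least $1/2$, and \emph{flat} if $\max_j\pi_j\le1/(32N)$. A \emph{spreading penalty} is a convex function $\Psi\ge0$ that is $\frac G{64\epsilon r}$-Lipschitz in $\|\cdot\|_H$ and satisfies
\[
\Psi(c_\pi)\ge1\ \text{ for concentrated }\pi,\qquad \Psi(c_\pi)\le\tfrac12\ \text{ for flat }\pi .
\]
Let $r_0=3r\sqrt K$. Let $\hub(s)$ equal $\|s\|^2/2$ for $\|s\|\le r_0$ and $r_0\|s\|-r_0^2/2$ otherwise. The objective and the initial point are
\begin{equation}\label{eq:objective}
f(x)=32\epsilon r\,\Psi(x)+\epsilon k\|w\|-\rho\hub(s),\qquad x_1=\frac1{32N}\sum_{j\le32N}c_j .
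\end{equation}

\begin{lemma}\label{lem:descent}
Let~\eqref{eq:regime} hold and let $\Psi$ be a spreading penalty. Then~\eqref{eq:set} and~\eqref{eq:objective} satisfy Assumption~\ref{as:main} with exact subgradients, and no $(M-33N+1)$-generic point is $\epsilon$-stationary.
\end{lemma}

The reason is that a random forward shift of $\pi$ always lowers the objective. The penalty decreases if $\pi$ is concentrated, and the concave term decreases if it is not. Both lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Main results}
We first give the rate of Algorithm~\ref{alg:main}, and then the two complexities.

\begin{theorem}\label{th:rate}
Suppose that each $H_t$ satisfies Assumption~\ref{as:main} with the same $\kappa,\rho,\Delta$ and a possibly random $G_t$, known before $\xi_t$ is drawn, and that
\begin{equation}\label{eq:slow}
(1+\gamma/32)^{-1}H_t\preceq H_{t+1}\preceq(1+\gamma/32)H_t .
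\end{equation}
Let $\sigma=q\rho/\gamma$, $1/T\le\gamma\le q/(2\sqrt\kappa)$ and $\bar G^2=\frac1T\sum_{t=1}^T\E G_t^2$. Then the output of Algorithm~\ref{alg:main} satisfies
\[
\E\,\cS_{H_{t^*}}(x_{t^*})^2\le640\Big(\frac{\rho\Delta}{\gamma T}+\gamma\bar G^2+\frac{\kappa\gamma^2}{q^2}\bar G^2\Big).
\]
\end{theorem}

\begin{theorem}\label{th:complexity}
Let~\eqref{eq:regime} hold, and let $\Lambda=\rho^2G^2D^2/\epsilon^4$. Then
\[
\text{\rm(i)}\ \ \mathcal N=\Theta\Big(\frac{\rho\Delta}{\epsilon^2}\min\Big\{\frac{\sqrt\kappa\,G}\epsilon,\ \Lambda\Big\}\Big),\qquad
\text{\rm(ii)}\ \ \mathcal N_{\rm feas}=\Theta\Big(\frac{\rho\Delta G^2}{\epsilon^4}\min\{\sqrt\kappa,\ \Lambda\}\Big).
\]
The upper bounds are attained with projections only and $O(\rho\Delta G^2/\epsilon^4)$ stochastic subgradients. The lower bounds hold for diagonal $H$, exact subgradients, and dimension polynomial in $\kappa$ and $G/\epsilon$. In {\rm(i)}, the lower bound holds even if the method is given $f$.
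\end{theorem}

\begin{proof}[Proof sketch]
For Theorem~\ref{th:rate} we use the potential $\Phi_{H_t}(x_t)+V_t/4$. A change of metric moves the target in the same way as a small change of $x_t$, so Lemma~\ref{lem:envelope}(a) controls both. Under~\eqref{eq:slow}, the contraction in Lemma~\ref{lem:tracking} and the decrease of $\Phi_{H_t}$ absorb this movement.

For the lower bounds we draw $e_1,\dots,e_M$ at random. By Lemmas~\ref{lem:hiding} and~\ref{lem:descent}, a method needs $\Omega(Kk\ell)$ set calls, provided that $f$ does not disclose these vectors. A multiple of $\|w\|$ discloses nothing, and is a spreading penalty for $\ell$ of order $G/\epsilon$. A second penalty allows $\ell$ of order $G^2/\epsilon^2$. It depends on the hidden vectors, but near $\cX_t$ it depends only on $e_1,\dots,e_t$, so a feasible method learns nothing new from it. Complete proofs are in Appendices~\ref{app:rate}--\ref{app:upper}.
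\end{proof}

\subsection{Discussion}
Consider unbounded domains and a budget of one subgradient and one Euclidean projection per iteration. Tuning $\gamma$ in Theorem~\ref{th:rate} gives, for large $T$, an accuracy of order
\[
\Big(\frac{\rho\Delta G^2}T\Big)^{1/4}+\Big(\frac{\sqrt\kappa\,\rho\Delta G}T\Big)^{1/3}.
\]
The first term is the rate with exact weighted projections. The second is unavoidable by Theorem~\ref{th:complexity}(i). By part (ii), a feasible method cannot do better than $(\sqrt\kappa\,\rho\Delta G^2/T)^{1/4}$, with $\kappa$ in the leading term.

\begin{remark}
The output $x$ may lie slightly outside $\cX$. The proof of Lemma~\ref{lem:envelope}(a), with $\mu=0$, shows that $\cS_H$ is $2\rho$-Lipschitz in $\|\cdot\|_H$. Hence any point of $\cX$ within $O(\epsilon/\rho)$ of $x$ is $O(\epsilon)$-stationary, and one approximate weighted projection at the end gives a feasible output.
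\end{remark}

\textbf{Dependence on $\beta_1$.} Algorithm~\ref{alg:main} needs an upper bound on $\rho$, and $1-\beta_1$ has to shrink with the horizon. The analysis of AMSGrad in~\cite{amc} needs neither. In return, the metric here does not have to be monotone or diagonal.

\textbf{Dependence on $\Delta$.} The upper bounds need only $\epsilon\le\min\{G/2,\rho D,\sqrt{\rho\Delta}\}$. If the second inequality in~\eqref{eq:regime} fails, the lower bounds apply with $\Delta$ replaced by $\min\{G^2/\rho,\rho D^2\}$. They remain tight in $\epsilon$ and $\kappa$, but we do not determine the dependence on $\Delta$ in that range.

\section{Applications and extensions}
\subsection{Applications}
\textbf{AMSGrad and Adam.} Let $f$ be $\rho$-weakly convex in the Euclidean sense, $\|g(x,\xi)\|_\infty\le G_\infty$ and $0<\delta\le G_\infty^2$. With coordinatewise operations, let $v_0=0$, $\hat v_0=\delta$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. Take $\hat v_t=\max\{\hat v_{t-1},v_t\}$ for AMSGrad, or $\hat v_t=\max\{\delta,v_t\}$ for Adam. Set $H_t=\diag(h_t)$, where $h_1$ is the all-ones vector and $h_{t+1}$ is $(\hat v_t/\delta)^{1/2}$ clipped to $[h_t/(1+\gamma/32),\,(1+\gamma/32)h_t]$. Then~\eqref{eq:slow} holds, $\kappa=G_\infty/\sqrt\delta$ and $\bar G^2\le dG_\infty^2$, so Theorem~\ref{th:rate} applies.

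\begin{corollary}
With either metric, $q=1$, $\gamma=T^{-1/2}$, $\sigma=\rho/\gamma$ and $T\ge4G_\infty/\sqrt\delta$,
\[
\E\,\cS_{H_{t^*}}(x_{t^*})^2\le640\Big(\frac{\rho\Delta+\bar G^2}{\sqrt T}+\frac{G_\infty\bar G^2}{\sqrt\delta\,T}\Big).
\]
\end{corollary}

For $H=\diag(\hat v/\delta)^{1/2}$, the envelope $\varphi_H$ is the one in~\cite{amc}, and $\cS_H^2$ is $\sqrt\delta$ times the measure used there.

\textbf{Non-adaptive methods.} Theorem~\ref{th:complexity} is informative already for $H=I$. The projected subgradient method of~\cite{dd} uses the optimal number of projections among feasible methods. Among all methods, projecting on a fraction $\epsilon/G$ of the steps is enough, and the resulting count $\rho\Delta G/\epsilon^3$ is optimal.

\subsection{An extension: projection-free methods}
Linear optimization does not depend on a metric. It corresponds to the limit of large $\kappa$ in Theorem~\ref{th:complexity}.

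\begin{corollary}\label{cor:linear}
Let~\eqref{eq:regime} hold with $H=I$ and $D<\infty$, and allow only linear set calls. The optimal number of calls is $\Theta(\rho^3\Delta G^2D^2/\epsilon^6)$ for general methods and $\Theta(\rho^3\Delta G^4D^2/\epsilon^8)$ for feasible methods.
\end{corollary}

\begin{proof}
The methods that attain the terms with $\Lambda$ in Appendix~\ref{app:upper} need only linear calls. For the lower bounds, take the hard instances with $\kappa=\Lambda^2$ and apply the map $x\mapsto H^{1/2}x$. This turns the metric into $I$, preserves $\rho,G,D,\Delta$ and $\cS_H$, and takes linear calls to linear calls.
\end{proof}

It remains open whether the bound of Theorem~\ref{th:rate} can be obtained without knowledge of $\rho$.

\begin{thebibliography}{99}\small
\bibitem{amc} A. Alacaoglu, Y. Malitsky, and V. Cevher. Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650, 2020.
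\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{asgari} K. Asgari and M. J. Neely. Projection-free non-smooth convex programming. arXiv preprint, 2022.
\bibitem{buzaglo} G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. Math. Program., 2021.
\bibitem{chen} X. Chen, S. Liu, K. Xu, X. Li, X. Lin, M. Hong, and D. Cox. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. NeurIPS, 2019.
\bibitem{randprox} L. Condat and P. Richt\'arik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. ICLR, 2023.
\bibitem{cutkosky} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
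\bibitem{dd} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
\bibitem{deng} Y. Deng, M. M. Kalan, E. J. Neugut, and M. Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.
\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
\bibitem{kingma} D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
\bibitem{lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{lanzhou} G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. SIAM J. Optim., 2016.
\bibitem{lee} J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. NeurIPS, 2021.
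\bibitem{lipan} J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
\bibitem{solodov} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.
\bibitem{mopes} K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. NeurIPS, 2020.
\bibitem{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
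\bibitem{wu} Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{zhangluo} J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. SIAM J. Optim., 2020.
\bibitem{zhao} P. Zhao, J. Yang, T. Zhang, and P. Li. Adaptive stochastic alternating direction method of multipliers. ICML, 2015.
\end{thebibliography}

\appendix
\section{Proofs for Algorithm~\ref{alg:main}}\label{app:rate}
For a target $(m^*,\lambda^*)$, let $u^*=P_\cX(y^*)$ and $g^*=m^*-\lambda^*$. Then
\begin{equation}\label{eq:target}
y^*=x-Rm^*=u^*+\tfrac\mu2\lambda^*,\qquad\lambda^*\in N_\cX(u^*),\qquad g^*\in\partial f(y^*).
\end{equation}
Note also that $\rho\|\cdot\|_H^2=\frac12\|\cdot\|_{R^{-1}}^2$.

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
(a) Let a dot denote the difference between the quantities for $x$ and for $x'$. By~\eqref{eq:target} and monotonicity of $N_\cX$, we have $\lr{\dot\lambda,\dot y}\ge\frac\mu2\|\dot\lambda\|^2$. By~\eqref{eq:weak}, $\lr{\dot g,\dot y}\ge-\frac12\|\dot y\|_{R^{-1}}^2$. Therefore
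\[
\|\dot x\|_{R^{-1}}^2=\|\dot y\|_{R^{-1}}^2+2\lr{\dot g+\dot\lambda,\dot y}+\|\dot m\|_R^2\ge\|\dot m\|_R^2+\mu\|\dot\lambda\|^2 .
\]

(b) For $x\in\cX$, \eqref{eq:target} gives $\lr{\lambda^*,x-y^*}\le-\frac\mu2\|\lambda^*\|^2$. Then~\eqref{eq:weak} yields
\[
f(x)\ge f(y^*)+\lr{m^*-\lambda^*,x-y^*}-\tfrac14\|m^*\|_R^2\ge f(y^*)+\tfrac34\|m^*\|_R^2+\tfrac\mu2\|\lambda^*\|^2 .
\]
Now subtract $\Phi_H(x)=f(y^*)+\frac\mu4\|\lambda^*\|^2+\frac12\|m^*\|_R^2$.

(c) Write $\hat m=R^{-1}(x-\hat x)=\hat g+\hat\lambda$, with $\hat g\in\partial f(\hat x)$ and $\hat\lambda\in N_\cX(\hat x)$. Monotonicity of $N_\cX$ gives
\[
\lr{\lambda^*-\hat\lambda,y^*-\hat x}\ge\tfrac\mu2\lr{\lambda^*-\hat\lambda,\lambda^*}\ge-\tfrac\mu8\|\hat\lambda\|^2 .
\]
Add~\eqref{eq:weak} for $g^*$ and $\hat g$, and use $y^*-\hat x=-R(m^*-\hat m)$. This shows that $\|m^*-\hat m\|_R^2\le\frac\mu4\|\hat\lambda\|^2$, and hence
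\[
\|m^*-\hat m\|_{H^{-1}}\le\sqrt{\nu/2}\,\|\hat\lambda\|_{H^{-1}}\le\sqrt{\nu/2}\,(\cS_H(x)+G).
\]
Since $\cS_H(x)=\|\hat m\|_{H^{-1}}$ and $\nu\le1/2$, we get $\cS_H(x)\le2\|m^*\|_{H^{-1}}+\sqrt{2\nu}\,G$. Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
We drop the index $t$ and write $m=m_{t-1}$, $\lambda=\lambda_{t-1}$. Let $\lambda'$ be the value that $\lambda_t$ takes if it is refreshed. For use in Appendix~\ref{app:upper}, we assume about $u$ only that, for a constant $\chi\ge0$,
\begin{equation}\label{eq:inexact}
\lr{u-u^*,\lambda'-\lambda^*}\ge-\tfrac1{4\sigma}\|\lambda'-\lambda\|^2-\chi .
\end{equation}
For $u=P_\cX(z)$ this holds with $\chi=0$, because $\lambda'\in N_\cX(u)$.

Let $b=\tilde m-m^*$. The update rule and~\eqref{eq:target} give
\[
u-u^*=-Rb-\tfrac1\sigma(\lambda'-\lambda)-\tfrac\mu2(\lambda'-\lambda^*).
\]
Insert this in~\eqref{eq:inexact}, multiply by $2\gamma$, expand $2\lr{\lambda'-\lambda,\lambda'-\lambda^*}$ into three squares, and use $\gamma/\sigma=(q-\gamma)\mu$. The result is
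\[
q\mu\|\lambda'-\lambda^*\|^2+\tfrac\gamma{2\sigma}\|\lambda'-\lambda\|^2\le(q-\gamma)\mu\|\lambda-\lambda^*\|^2-2\gamma\lr{Rb,\lambda'-\lambda^*}+2\gamma\chi .
\]
The mean of $V^+$ over the decision to refresh equals
\[
\|b\|_R^2+2\gamma\lr{Rb,\lambda'-\lambda}+\tfrac{\gamma^2}q\|\lambda'-\lambda\|_R^2+q\mu\|\lambda'-\lambda^*\|^2+(1-q)\mu\|\lambda-\lambda^*\|^2 .
\]
Since $R\preceq I/(2\rho)$ and $\sigma\le q\rho/\gamma$, the third term is at most $\frac\gamma{2\sigma}\|\lambda'-\lambda\|^2$. Combining the last two displays and completing the square, we bound this mean by
\[
\|b-\gamma(\lambda-\lambda^*)\|_R^2+(1-\gamma)\mu\|\lambda-\lambda^*\|^2+2\gamma\chi .
\]
Here $b-\gamma(\lambda-\lambda^*)=(1-\gamma)(m-m^*)+\gamma(g-g^*)$. The subgradient $g$ is sampled at $y^*-R(m-m^*)$, so~\eqref{eq:weak} gives $\E_t\lr{R(m-m^*),g-g^*}\le\frac12\|m-m^*\|_R^2$. Also $\E_t\|g-g^*\|_R^2\le2G_t^2/\rho$. Expanding the square, we conclude that
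\begin{equation}\label{eq:tracking}
\E_tV_t^+\le(1-\gamma)V_t+2\gamma^2G_t^2/\rho+2\gamma\chi .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $\eta=\gamma/8\le1/16$, $A_t=\|m_t^*\|_{R_t}^2$, $\Phi_t=\Phi_{H_t}(x_t)$ and $H_{T+1}=H_T$. The factor in~\eqref{eq:slow} equals $1+\eta/4$.

$\bullet$ \emph{Bound for $\Phi_{t+1}$.} We have $x_{t+1}-y_t^*=R_t(m_t^*-\eta m_t)$. By convexity, $\|m_t^*-\eta m_t\|_{R_t}^2\le(1-\eta)A_t+\eta V_t^+$. Using $y_t^*$ in the minimum that defines $\Phi_{t+1}$, we find
\[
\Phi_{t+1}-\Phi_t\le\tfrac12(1+\tfrac\eta4)\big((1-\eta)A_t+\eta V_t^+\big)-\tfrac12A_t\le-\tfrac38\eta A_t+0.6\,\eta V_t^+ .
\]

$\bullet$ \emph{Bound for $V_{t+1}$.} The relations~\eqref{eq:target} characterize the target, by strong convexity. Hence $(m_t^*,\lambda_t^*)$ is also the target of $(x',H_{t+1})$, where $x'=x_t+(R_{t+1}-R_t)m_t^*$. By~\eqref{eq:slow},
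\[
\|x_{t+1}-x'\|_{R_t^{-1}}\le\eta\|m_t\|_{R_t}+\tfrac\eta4\sqrt{A_t}\le\eta\sqrt{V_t^+}+\tfrac54\eta\sqrt{A_t}.
\]
We apply Lemma~\ref{lem:envelope}(a) for $H_{t+1}$, the triangle inequality, \eqref{eq:slow} and the Cauchy--Schwarz inequality:
\begin{align*}
V_{t+1}&\le(1+\tfrac\eta4)\Big((1+\eta)\sqrt{V_t^+}+\tfrac54\eta\sqrt{A_t}\Big)^2\\
&\le(1+\tfrac\eta4)\big((1+\eta)^2+\tfrac{25}8\eta\big)\big(V_t^++\tfrac\eta2A_t\big)\le(1+5.6\,\eta)\big(V_t^++\tfrac\eta2A_t\big).
\end{align*}

$\bullet$ \emph{Combining the estimates.} For $\mathcal E_t=\Phi_t+V_t/4$, the two bounds give
\[
\mathcal E_{t+1}\le\Phi_t-\tfrac\gamma{40}A_t+\tfrac{1+\gamma}4V_t^+ .
\]
By~\eqref{eq:tracking} and $\gamma\le1/2$,
\[
\E_t\mathcal E_{t+1}\le\mathcal E_t-\tfrac\gamma{40}A_t+\tfrac34\big(\gamma^2G_t^2/\rho+\gamma\chi\big).
\]
Lemma~\ref{lem:envelope}(b) gives $\mathcal E_1\le f(x_1)$. The squared Euclidean Lipschitz constant of $f$ is at most $\kappa G_t^2$ for every $t$, and so at most $\kappa\bar G^2$. Minimizing over the distance to $\cX$ in the definition of $\Phi_H$, we get $\mathcal E_{T+1}\ge\inf_\cX f-\mu\kappa\bar G^2/4$. Sum over $t$ and apply Lemma~\ref{lem:envelope}(c). Whenever $\gamma T\ge1$ and $\nu\le1/2$, this gives
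\begin{equation}\label{eq:general}
\E\,\cS_{H_{t^*}}(x_{t^*})^2\le\frac{640\rho\Delta}{\gamma T}+480\big(\gamma\bar G^2+\rho\chi\big)+164\,\nu\bar G^2 .
\end{equation}
In the theorem, $\chi=0$ and $\nu=\kappa\gamma^2/(q(q-\gamma))\le2\kappa\gamma^2/q^2\le1/2$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
We record some consequences of~\eqref{eq:regime} and the choice of parameters:
\begin{equation}\label{eq:params}
K\ge256,\quad G\ge2^{13}\epsilon,\quad r\sqrt K\le\tfrac18\min\{G/\rho,D\},\quad1\le k\le N,\quad k\tau\le\frac r{256},\quad\zeta\le\frac1{16M^2}.
\end{equation}
The set $\cX_t$ is a union of balls of radius at most $\tau$, centered at the points $c_\pi$ with $\pi$ supported on $\{1,\dots,t\}$.

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
For $i\le j$, the inner product $\lr{c_i,c_j}=a^2(4i-2+|\mathcal B\cap[1,i]|)$ does not depend on $j$. Hence, for $j>t$, the vector $c_j-c_t$ is orthogonal to every $c$ in the span of $c_1,\dots,c_t$. Its components involve only $e_t,\dots,e_j$, with coefficients of total absolute value at most $4aM$. Moreover, $\|z-c\|^2\ge(1-3\zeta^2)\|z^\perp\|^2\ge\|z^\perp\|^2/4$. Therefore
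\[
\lr{z-c,c_j-c_t}=\lr{z,c_j-c_t}\le4aM\zeta\|z^\perp\|\le\frac\tau{2M}\|z-c\| .
\]
The radius of the $t$-th ball in~\eqref{eq:set} exceeds that of the $j$-th by at least $\tau/M$. So, if $z\ne c$, the maximum of $\lr{z-c,\cdot}$ is strictly smaller on the $j$-th ball than on the $t$-th. This function thus has the same maximizers over $\cX$ and $\cX_t$. Taking $c=0$ proves the second claim.

The first claim is clear if $z\in\cX_t$. Otherwise, $u=P_{\cX_t}(z)$ lies in a ball contained in $\cX_t$ with a center $c\in\conv\{c_1,\dots,c_t\}$. Then $u$ is also the projection of $z$ onto this ball, so $z-u$ is a positive multiple of $z-c$. Hence $u$ maximizes $\lr{z-u,\cdot}$ over $\cX$, that is, $u=P_\cX(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We use two elementary bounds:
\begin{equation}\label{eq:sizes}
\text{the $(s,p)$ part of $c_i-c_j$ has $H$-norm at most }a\sqrt{5|i-j|+k};\qquad k\|w\|\le r/4\ \text{ at $c_\pi$, for flat }\pi .
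\end{equation}
The second holds because $\|w\|=a\|\pi\|\le a/\sqrt{32N}$ and $k\le N$.

$\bullet$ \emph{The assumptions.} Clearly $I\preceq H\preceq\kappa I$. The function $\Gamma=32\epsilon r\Psi+\epsilon k\|w\|$ is convex and $\hub$ is $1$-smooth, so $f$ is $\rho$-weakly convex. In $\|\cdot\|_H$, the function $\Gamma$ is $\frac58G$-Lipschitz, and $\rho r_0\le\frac38G$. Hence $f$ is $G$-Lipschitz.

Since $ka=r\sqrt{k/\ell}\le D/8$, the diameter of $\cX$ is at most $r\sqrt{6K}+\sqrt2\,ka+2k\tau\le D$. Since $\|c_j\|\le r\sqrt{5K}$, all points within $r/128$ of $\cX$ have norm at most $r_0$. Finally, $f(x_1)\le17\epsilon r\le\rho r^2$ and $f\ge-\rho r_0^2/2$ on $\cX$, so the initial gap is at most $6\rho r^2K\le\Delta$.

$\bullet$ \emph{A consequence of stationarity.} Suppose that $x=(s,p,w)$ is $(M-33N+1)$-generic and $\epsilon$-stationary. For $y,y'\in\cX$ with first components $s_y,s_{y'}$, put
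\[
F(y',y)=\Gamma(y')-\Gamma(y)-\rho\lr{s_y,s_{y'}-s_y}+\epsilon\|y'-y\|_H .
\]
The optimality condition at $\hat x$ and convexity of $\Gamma$ give $F(y',\hat x)\ge0$ for all $y'\in\cX$. Choose $\pi$ with $\|c_\pi-\hat x\|\le\tau$, and write $c_\pi=(\bar s,\bar p,\bar w)$. On $\cX$, the Lipschitz constant of $F(y',\cdot)$ in $\|\cdot\|_H$ is at most $\frac58G+3\rho r_0+\epsilon\le2G$. Thus
\begin{equation}\label{eq:stationary}
F(y',c_\pi)\ge-2Gk\tau\ge-\epsilon r\qquad\text{for all }y'\in\cX .
\end{equation}

$\bullet$ \emph{There is little mass at the end.} Let $\theta=\sum_{j>M-32N}\pi_j$, and let $e=N^{-1/2}\sum_je_j$, summed over $M-33N<j\le M-32N$. Then $\lr{\bar s,e}\ge2r\theta$. Genericity gives $\lr{s,e}\le\sqrt N\zeta r_0\le r/256$. Also $\|s-\bar s\|\le r/128+\tau$, because $\epsilon/(2\rho)=r/128$. Together these give $\theta\le1/128$.

$\bullet$ \emph{The shift.} Let $L$ and $J$ have law $\pi$ and let $U$ be uniform on $\{1,\dots,32N\}$, all independent. Let $\pi'$ be the law of
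\[
J'=\min\{J,M-32N\}+U,
\]
and write $c_{\pi'}=(s',p',w')$. Then $\pi'$ is flat and $|J'-J|\le32N$. By~\eqref{eq:sizes}, $\|c_{\pi'}-c_\pi\|_H\le13r+k\|w'\|+k\|\bar w\|$ and $k\|w'\|\le r/4$. The terms with $\bar w$ cancel in $F$, which leaves
\begin{equation}\label{eq:shift}
F(c_{\pi'},c_\pi)\le\epsilon r\big(30-32\Psi(c_\pi)\big)-\rho\lr{\bar s,s'-\bar s}.
\end{equation}

With $h(i,j)=4\min\{i,j\}-\mathbf 1_{i=j}$, the definition of $c_j$ gives
\[
\lr{\bar s,s'-\bar s}=a^2\,\E\big[h(L,J')-h(L,J)\big].
\]
The function $h(i,\cdot)$ is nondecreasing, has increments at most $4$, and is constant beyond $i$. So the difference can be negative only if $J$ and $L$ both exceed $M-32N$, and it is then at least $-128N$. Since $\rho a^2N=64\epsilon r$, this event contributes at least $-64\epsilon r\cdot128\theta^2\ge-\epsilon r/2$ to $\rho\lr{\bar s,s'-\bar s}$.

If $\pi$ is concentrated, then $\Psi(c_\pi)\ge1$, and the right side of~\eqref{eq:shift} is at most $-\frac32\epsilon r$.

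If $\pi$ is not concentrated, then $\Pr(|L-J|<N)\le1/2$, so $\Pr(L\ge J+N)\ge1/4$ by symmetry. With probability at least $(\frac14-\theta)\frac{31}{32}\ge\frac16$, both $L$ and $J'$ are at least $J+N$. On this event the difference is at least $3N$. Hence $\rho\lr{\bar s,s'-\bar s}\ge32\epsilon r-\epsilon r/2$, and the right side of~\eqref{eq:shift} is again at most $-\frac32\epsilon r$.

Both cases contradict~\eqref{eq:stationary}.
\end{proof}

We now construct the two penalties. Write $p_i=\lr{p,e_i}$ and $w_i=\lr{w,e_i}$, and let $b(j)$ be the largest element of $\mathcal B$ that is at most $j$. Define
\[
\Psi^{\rm pub}(x)=\frac{\sqrt{8N}}a\|w\|,\qquad
\Psi_t(x)=\max_{\substack{i\in\mathcal B,\ j\le t\\ i\le j<i+3N}}\Big\{\frac2a\Big[p_i-p_{b(j)}+\sqrt k\,\big\|(w_{b(j)},\dots,w_j)\big\|\Big]+\frac{M-j}{4M}\Big\}.
\]

\begin{lemma}\label{lem:penalties}
Let $\ell_0=\lfloor G/(256\epsilon)\rfloor$. For $\ell=\ell_0$, the function $\Psi^{\rm pub}$ is a spreading penalty. For $\ell=\ell_0^2$, the function $\Psi_M$ is a spreading penalty, and for every $t$ it equals $\Psi_t$ on a neighborhood of $\cX_t$.
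\end{lemma}

\begin{proof}
The function $\Psi^{\rm pub}$ is $(\sqrt8\,\ell/r)$-Lipschitz in $\|\cdot\|_H$, and $\Psi^{\rm pub}(c_\pi)=\sqrt{8N}\|\pi\|$. We have $\|\pi\|\ge1/\sqrt{8N}$ for concentrated $\pi$, and $\|\pi\|\le1/\sqrt{32N}$ for flat $\pi$. This proves the first claim.

Each piece of $\Psi_M$ is convex, with Lipschitz constant $\frac2a\sqrt{3/k}=2\sqrt{3\ell}/r\le G/(64\epsilon r)$ in $\|\cdot\|_H$. The pieces with $i=b(j)$ are nonnegative. At $c_\pi$, the bracket of the piece $(i,j)$ equals
\begin{equation}\label{eq:piece}
a\sum_{i\le l<b(j)}\pi_l+a\sqrt k\,\big\|(\pi_{b(j)},\dots,\pi_j)\big\|\ \ge\ a\sum_{i\le l\le j}\pi_l .
\end{equation}
Any $2N$ consecutive indices lie in an admissible interval $[i,j]$, so $\Psi_M(c_\pi)\ge1$ for concentrated $\pi$. For flat $\pi$, the left side of~\eqref{eq:piece} is at most $a(3N+k)/(32N)\le a/8$, so $\Psi_M(c_\pi)\le1/2$.

Finally, let $\pi$ be supported on $\{1,\dots,t\}$, and consider a piece $(i,j)$ with $j>t$. If $i>t$, its bracket is zero, and so is at most that of $(b(t),t)$. If $i\le t$, then $(i,t)$ is admissible and its bracket is at least as large: the two are equal when $b(j)=b(t)$, and otherwise~\eqref{eq:piece} applies. Counting the offsets, the piece $(i,j)$ lies at least $1/(4M)$ below $\Psi_t(c_\pi)$. A move of Euclidean length $\tau$ changes each piece by at most $k\tau G/(64\epsilon r)=1/(64M)$. So the pieces with $j>t$ are strictly below $\Psi_t$ on $\cX_t$, and therefore on a neighborhood of it.
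\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:complexity}]
Use $\Psi^{\rm pub}$ with $\ell=\ell_0$ for (i), and $\Psi_M$ with $\ell=\ell_0^2$ for (ii). Draw the orthonormal system $e_1,\dots,e_M$ uniformly at random. The oracles return the subgradient and the maximizer of least norm. Consider a method that makes at most $(K-65)N$ set calls.

Define an auxiliary run with the same random seed, in which the $i$-th set call is answered for $\cX_{32N+i}$. In case (ii), subgradient calls made after exactly $i$ set calls are answered with $\Psi_{32N+i}$ in place of $\Psi_M$. In case (i), $f$ does not depend on the $e_j$ and can be given to the method. In the auxiliary run, the point of the $i$-th set call is determined by the seed and $e_1,\dots,e_{t-1}$, where $t=32N+i$. The same holds for the output, with $t=M-33N+1$.

Given these data, each $e_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. Its inner product with a component of such a point $z$ has second moment at most $\|z^\perp\|^2/(n-M)$. There are at most $M$ points, three components and $M$ indices. By Chebyshev's inequality, all the points are generic for their values of $t$, except with probability
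\[
\frac{3M^2}{\zeta^2(n-M)}\le\frac1{10}.
\]

On this event the true run equals the auxiliary run, by induction on the calls. For set calls this is Lemma~\ref{lem:hiding}. After $i$ set calls, a feasible method asks for subgradients only in $\cX_{32N+i}$, where Lemma~\ref{lem:penalties} applies. By Lemma~\ref{lem:descent}, the output is not $\epsilon$-stationary. Hence there is a fixed system $e_1,\dots,e_M$ on which the method fails with probability at least $9/10$. It remains to note that
\[
(K-65)N\ge\tfrac12Kk\ell=\Omega\Big(\frac{\rho\Delta}{\epsilon^2}\,\ell\,\min\Big\{\sqrt\kappa,\frac{\ell\rho^2D^2}{\epsilon^2}\Big\}\Big),
\]
and to insert the two values of $\ell$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
We give one method for each of the four terms in Theorem~\ref{th:complexity}. Each has $\E\,\cS_H^2=O(\epsilon^2)$ at its output, and expected numbers of calls of the stated orders. To finish, divide $\epsilon$ by a constant so that $\E\,\cS_H^2\le\epsilon^2/4$, and stop if either count exceeds eight times the bound on its mean. By Markov's inequality, the success probability is at least $1/2$.

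One projection can replace one linear call, up to any error $\varepsilon>0$. Indeed, the Euclidean diameter of $\cX$ is at most $D$, so $u=P_\cX(x_1+D^2z/\varepsilon)$ satisfies
\begin{equation}\label{eq:simulate}
\lr{z,u'-u}\le\frac\varepsilon{D^2}\lr{u-x_1,u'-u}\le\varepsilon\qquad\text{for all }u'\in\cX .
\end{equation}

\begin{proof}[Proof of the upper bound in {\rm(i)}]
Run Algorithm~\ref{alg:main} with a fixed metric, $\gamma\le\epsilon^2/G^2$ and $T=\lceil\rho\Delta/(\gamma\epsilon^2)\rceil$. To save subgradients, sample one only with probability $q'=\gamma G^2/\epsilon^2$ and divide it by $q'$; otherwise take $g_t=0$. The expected number of subgradients is $q'T=O(\rho\Delta G^2/\epsilon^4)$. The second moment of $g_t$ was used only in~\eqref{eq:tracking}. So the only change in~\eqref{eq:general} is that $\gamma\bar G^2$ becomes $\gamma G^2/q'=\epsilon^2$. It suffices to ensure that $\nu\le2\epsilon^2/G^2$ and $\rho\chi\le2\epsilon^2$.

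$\bullet$ \emph{The term with $\kappa$.} Take
\[
\gamma=\min\Big\{\frac{\epsilon^2}{G^2},\frac\epsilon{\sqrt\kappa G}\Big\},\qquad q=\frac{\gamma\sqrt\kappa G}\epsilon,\qquad\sigma=\frac{q\rho}\gamma .
\]
Then $\nu\le2\kappa\gamma^2/q^2=2\epsilon^2/G^2$ and $\chi=0$. The expected number of projections is $qT=O(\sqrt\kappa\rho\Delta G/\epsilon^3)$.

$\bullet$ \emph{The term with $\Lambda$.} Change coordinates so that $H=I$. Approximate linear calls remain available by~\eqref{eq:simulate}. Take $q=1$, $\gamma=1/\Lambda$ and $\sigma=\epsilon^2/(\rho D^2)$, so that $\nu=\rho\mu\le2\rho\gamma/\sigma=2\epsilon^2/G^2$. In place of $P_\cX(z_t)$, let $u_t\in\cX$ maximize $\lr{\lambda_{t-1},\cdot}$ up to the error $\sigma D^2$. In the notation of~\eqref{eq:inexact} we have $\lr{\lambda^*,u-u^*}\le0$, and so
\[
\lr{u-u^*,\lambda'-\lambda^*}\ge-\sigma D^2-D\|\lambda'-\lambda\|\ge-2\sigma D^2-\tfrac1{4\sigma}\|\lambda'-\lambda\|^2 .
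\]
Thus~\eqref{eq:inexact} holds with $\rho\chi=2\epsilon^2$. The number of set calls is $T=O(\rho\Delta\Lambda/\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in {\rm(ii)}]
Let $\alpha=\epsilon^2/(\rho G^2)$, $T=\lceil\Delta/(\alpha\epsilon^2)\rceil$ and $y_1=x_1$. At step $t$, form $z_t=y_t-\alpha H^{-1}g_t$, where $g_t=g(x_t,\xi_t)$. An inner loop on the function $\frac12\|\cdot-z_t\|_H^2$, started at $x_t$, returns $x_{t+1}\in\cX$ and $y_{t+1}$. With $d_t=\|x_t-y_t\|_H$, it will guarantee that
\begin{equation}\label{eq:inner}
\E d_t^2\le\alpha^2G^2,\qquad\|y_{t+1}-u\|_H^2\le\|z_t-u\|_H^2+\varepsilon_t\ \ \text{for all }u\in\cX,\qquad\E\varepsilon_t\le4\alpha^2G^2 .
\end{equation}

Given~\eqref{eq:inner}, we argue as in~\cite{dd}. Let $\hat y_t$ be the proximal point of $y_t$. Strong convexity of the proximal problem gives
\[
f(x_t)+\rho d_t^2\ge f(\hat y_t)+\rho\|y_t-\hat y_t\|_H^2+\tfrac\rho2\|x_t-\hat y_t\|_H^2 .
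\]
With~\eqref{eq:weak}, this yields $\E_t\lr{g_t,y_t-\hat y_t}\ge\rho\|y_t-\hat y_t\|_H^2-\rho d_t^2-Gd_t$. Now use $\hat y_t$ in the minimum that defines $\varphi_H(y_{t+1})$, together with~\eqref{eq:inner} and $\alpha\rho\le1/2$:
\[
\E\varphi_H(y_{t+1})\le\E\varphi_H(y_t)-\tfrac\alpha2\E\,\cS_H(y_t)^2+8\rho\alpha^2G^2 .
\]
Summing gives $\E\,\cS_H(y_{t^*})^2\le18\epsilon^2$ for uniform $t^*$. It remains to describe the two inner loops.

$\bullet$ \emph{The term with $\kappa$.} We use the following result of~\cite{lee} on FISTA followed by FISTA-G. Let $F$ be convex and $L$-smooth, with a minimizer $x^\circ$ over $\cX$. From a starting point $x$, the method takes $O(j)$ projected gradient steps and returns the result $x^+$ of its last projection, together with $v\in N_\cX(x^+)$, such that
\[
\|\nabla F(x^+)+v\|=O(L\|x-x^\circ\|/j^2).
\]
In our case $L\le\kappa$, and $\|x_t-x^\circ\|\le\|x_t-z_t\|_H$ because $x_t\in\cX$. Hence $O(\sqrt\kappa)$ projections give $x_{t+1}$ and $v\in N_\cX(x_{t+1})$ with $\|H(x_{t+1}-z_t)+v\|\le\frac12\|x_t-z_t\|_H$. Put $y_{t+1}=z_t-H^{-1}v$. Then $d_{t+1}\le\frac12(d_t+\alpha\|g_t\|_{H^{-1}})$, so $\E d_t^2\le\alpha^2G^2$ by induction. For $u\in\cX$,
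\[
\|y_{t+1}-u\|_H^2-\|z_t-u\|_H^2=d_{t+1}^2-\|z_t-x_{t+1}\|_H^2+2\lr{v,u-x_{t+1}}\le d_{t+1}^2 .
\]
This is~\eqref{eq:inner} with $\varepsilon_t=d_{t+1}^2$.

$\bullet$ \emph{The term with $\Lambda$.} Here $y_t=x_t$ throughout. Let $\varepsilon=\alpha^2G^2=D^2/\Lambda$. At the current inner point $x$, use one set call to find $u\in\cX$ that maximizes $\lr{H(z_t-x),\cdot}$ up to the error $\varepsilon$. If $\lr{H(z_t-x),u-x}>\varepsilon$, move to $x+(u-x)/\Lambda$ and repeat. Otherwise return $x_{t+1}=x$.

Each move lowers $\frac12\|x-z_t\|_H^2$ by at least $\varepsilon/(2\Lambda)$, and its initial value has mean at most $\varepsilon/2$. So the expected number of calls is at most $\Lambda+1$. On return, $\lr{H(z_t-x_{t+1}),u-x_{t+1}}\le2\varepsilon$ for all $u\in\cX$. This gives~\eqref{eq:inner} with $\varepsilon_t=4\varepsilon$.

In both loops, $x_{t+1}$ lies in the convex hull of $x_1$ and the points returned by set calls. Hence both methods are feasible.
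\end{proof}

\end{document}
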